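# Nash Equilibria and the Price of Stopping Early in Adversarial Robustness Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Many attacks used in adversarial training stop once a point is misclassified. In the linear robustness game of Balcan et al. (2023) the adversary never stops, and the Nash equilibrium puts no weight on non-robust features. We show that this guarantee depends on the part of the attack that changes no prediction. Against an adversary that stops, pure equilibria still exist, but one non-robust feature can take almost all of the weight and raise the robust error from 1% to 99%, both at equilibrium and along gradient training. We then determine the worst-case cost as the regularization vanishes. If the adversary seeks only misclassification, the price of anarchy in robust error is exactly $e$ for log-concave data. If it stops at confidence $\kappa$, the price for Gaussian data is exactly $e^{q}$, where $q$ is the smallest root of $q=e^{-(1+\kappa)(1-q)}$.

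## 1 INTRODUCTION

Adversarial training (Madry et al., 2018) fits a model to perturbed data, and so defines a game between an adversary and a defender. Balcan et al. (2023) study this game for a linear SVM with independent features, under the name Symmetric Linear Adversarial Robustness (SLAR) game. They prove that its Nash equilibrium discards every non-robust feature, meaning every feature whose mean is within the perturbation budget $\varepsilon$. They also point out what separates their model from that of Pinot et al. (2020): their adversary keeps attacking even when this no longer affects the prediction.

In this work, we ask whether the equilibrium stays robust when the adversary stops as soon as it has won. Such an adversary causes exactly the same errors on every fixed classifier, so a robustness evaluation cannot tell the two apart. Stopping early is also the basis of friendly adversarial training (Zhang et al., 2020). We prove that pure equilibria still exist, and that they are SLAR equilibria for a reduced budget. For independent symmetric unimodal features, early stopping is guaranteed to remove the features with mean at most $\varepsilon/2$, and this threshold is sharp.

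A feature above the threshold can do serious harm. We add one nearly robust feature to an arbitrary distribution with a positive density and compute the limiting robust error. If the adversary stops at the decision boundary, this error equals the optimal adversarial *hinge loss*, a quantity that normally serves only as an upper bound. Matching upper bounds then give the exact price of anarchy. It is $e$ for log-concave data, and no Lipschitz convex surrogate of the usual kind does better. For Gaussian data it decreases to $1$ along an explicit curve as the adversary pushes further past the boundary.

## 2 RELATED WORK

### 2.1 Adversarial Robustness

Analyses of linear adversarial training typically use the full worst-case attack (Tsipras et al., 2019; Javanmard and Soltanolkotabi, 2022; Feng and Paudice, 2026). Balcan et al. (2023) is the closest to our work, and their game is the endpoint $\kappa=\infty$ of our family.

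Weaker attacks are common in practice. Carlini and Wagner (2017) cap the attack objective at a confidence $\kappa$, and Ding et al. (2020) train on shortest successful perturbations. Zhang et al. (2020) stop the attack shortly after the boundary is crossed. They bound the robust error by a surrogate evaluated at the same classifier, which does not compare the trained classifier with the best one.

On the game-theoretic side, Pinot et al. (2020) charge the adversary for the norm of its perturbation. They show that no pure equilibrium exists when the defender minimizes the error over all continuous decision functions. We use the $\ell_\infty$ version of their adversary against a linear defender with a convex loss. Robey et al. (2024) advocate a non-zero-sum game whose adversary maximizes the error. Their algorithm selects a margin-minimizing attack, which in our setting is the full attack. Our results show that this selection matters. We know of no earlier work that determines the robust error of equilibria against adversaries that stop.

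### 2.2 Efficiency of Equilibria and Surrogate Losses

The price of anarchy is due to Koutsoupias and Papadimitriou (1999). Our upper bounds use three known ideas. Bounding errors by the hinge loss of a comparator is standard in perceptron analysis (Gentile, 2003). The optimal hinge loss is the mass of a tail with conditional mean zero (Norton et al., 2017). The constant $e$ relates a tail to the part beyond its mean, as in the inequality of Grünbaum (1960) and in comparisons of risk measures (Li and Wang, 2023). Our contribution is to show that equilibria attain these bounds and to find the sharp dependence on $\kappa$.

## 3 SETUP

Let $(x,y)\in\mathbb R^d\times\{-1,1\}$ be random, and put $z=yx$ and $\mu=\mathbb Ez$. Fix a budget $\varepsilon>0$. Feature $i$ is *non-robust* if $|\mu_i|\le\varepsilon$, and *robust* otherwise.

**Assumption 1.** The vector $z$ has a density and a finite mean, and at least one feature is robust.

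We say that the features are *independent* if they are independent given $y$ and $\mathbb E[x_i\mid y]=y\mu_i$. These are the SLAR assumptions, and we impose them only where stated.

The worst-case margin of a classifier $w$ is $m_w=w^\top z-\varepsilon\|w\|_1$. Define its robust error and adversarial hinge loss, and their optimal values, by
$$R(w)=\Pr(m_w\le0),\qquad H(w)=\mathbb E(1-m_w)_+,\qquad R^*=\inf R,\qquad V=\inf H .$$
A small weight on a robust feature shows that $V<1$.

### 3.1 Robustness Games with an Adversary That Stops

The adversary chooses a function $\delta(x,y)$ with $\|\delta\|_\infty\le\varepsilon$, which gives $\tilde z=y(x+\delta)$. The defender chooses $w$ to minimize
$$\mathbb E\,\ell(w^\top\tilde z)+\tfrac\lambda2\|w\|_2^2,\qquad\lambda>0 .$$
Unless stated otherwise, $\ell(a)=(1-a)_+$. Some results allow any *admissible* loss, meaning one that is nonnegative, convex, nonincreasing, Lipschitz, and differentiable at $0$ with $\ell'(0)=-1$. The rescaled logistic loss is an example.

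**Definition 1.** In the game $\mathsf G_\kappa$, for $0\le\kappa\le\infty$, the adversary maximizes
$$\mathbb E\min\{1+\kappa,\ (1-w^\top\tilde z)_+\}.$$
In the game $\mathsf G_{\rm err}$ it maximizes $\Pr(w^\top\tilde z\le0)-c\,\mathbb E\|\delta\|_\infty$, for a fixed $c\in[0,1/\varepsilon)$. An *equilibrium* is a pair $(\delta,w)$ of mutual best responses.

The game $\mathsf G_\infty$ has the same best responses as the SLAR game. Its equilibria are saddle points, so their classifier is the unique minimizer of $H(w)+\frac\lambda2\|w\|_2^2$.

By subdifferential calculus, $w$ is a best response to $\delta$ if and only if
$$\lambda w=\mathbb E[\alpha\tilde z]\quad\text{for some random variable }\alpha\in-\partial\ell(w^\top\tilde z).\tag{1}$$
For the hinge loss, $\alpha\in[0,1]$, with $\alpha=1$ below margin $1$ and $\alpha=0$ above it.

### 3.2 Stopping Early as a Best Response

Let $w\ne0$ and $s\in\partial\|w\|_1$. This means that $s\in[-1,1]^d$ and $s_i=\operatorname{sign}(w_i)$ whenever $w_i\ne0$. We consider two attacks of the form $\tilde z=z-\tau s$.

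1. The *early-stopped attack* moves each point until its margin is at most $-\kappa$ or the budget runs out:
$$\tau=\min\{\varepsilon,\ (w^\top z+\kappa)_+/\|w\|_1\}.$$
2. The *frugal attack* moves a point only if this creates an error, and only as far as needed:
$$\tau=\frac{w^\top z}{\|w\|_1}\,\mathbf 1\{0<w^\top z\le\varepsilon\|w\|_1\}.$$

These are best responses in $\mathsf G_\kappa$ and $\mathsf G_{\rm err}$, respectively. We call an equilibrium early-stopped or frugal if it uses the corresponding attack. When $c>0$, every best response to $w\ne0$ in $\mathsf G_{\rm err}$ is frugal, except that $s$ may vary with the point. Replacing $s$ by its $\alpha\tau$-weighted mean preserves (1), so this freedom produces no further equilibrium classifiers.

## 4 PROPERTIES OF THE NASH EQUILIBRIA

**Theorem 1 (Existence).** *For every admissible loss and every $\kappa$, an early-stopped equilibrium and a frugal equilibrium exist. Every equilibrium of either game has $w\ne0$.*

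*Proof.* Against any $\delta$, a weight $\theta\operatorname{sign}(\mu_i)$ on a robust feature $i$ costs at most $\ell(0)-\theta(|\mu_i|-\varepsilon)+o(\theta)$ as $\theta\downarrow0$, uniformly in $\delta$. The expected loss is Lipschitz in $w$, also uniformly in $\delta$. Hence there is $r_0>0$ such that every best response satisfies
$$r_0\le\|w\|_2\le r_1:=\sqrt{2\ell(0)/\lambda}.$$

Let $\tau_v$ be the size of the chosen attack against $v$. For $\|v\|_2\le r_1$ and $s\in[-1,1]^d$, put
$$\tilde z_{v,s}=z-\min\{1,\|v\|_2/r_0\}\,\tau_v s,\qquad\tilde z_{0,s}=z.$$
Since $z$ has a density, dominated convergence shows that $\tilde z_{v,s}$ is continuous in $L^1$. By strong convexity, the defender's best response $W(v,s)$ is continuous too.

Let $\Pi$ be the projection onto $[-1,1]^d$. By Brouwer's theorem, the map $(v,s)\mapsto(W(v,s),\Pi(s+v))$ has a fixed point. At this point $\|v\|_2\ge r_0$, and $s=\Pi(s+v)$ gives $s\in\partial\|v\|_1$. It is therefore an equilibrium. ∎

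**Lemma 1.** *Every equilibrium of $\mathsf G_\kappa$ or $\mathsf G_{\rm err}$ satisfies*
$$R(w)\le\mathbb E\alpha\le\inf_u\big(H(u)+\sqrt\lambda\,\|u\|_2\big),\tag{2}$$
*and the right side tends to $V$ as $\lambda\to0$. In $\mathsf G_\kappa$ we also have $\alpha=\mathbf 1\{m_w<1\}$ almost surely, and*
$$\mathbb E[\max(m_w,-\kappa)\mid m_w<1]>0.\tag{3}$$

*Proof.* A best response causes an error almost everywhere on $\{m_w\le0\}$, so $\alpha=1$ there. By (1), $\lambda\|w\|_2^2=\mathbb E[\alpha w^\top\tilde z]\le1$. Since $u^\top\tilde z\ge m_u$ for every $u$,
$$\mathbb E\alpha=\mathbb E[\alpha(1-u^\top\tilde z)]+\lambda u^\top w\le H(u)+\sqrt\lambda\|u\|_2 .$$
We always have $w^\top\tilde z\ge m_w$. In $\mathsf G_\kappa$, a best response also has $w^\top\tilde z\le\max(m_w,-\kappa)$ on $\{m_w<1\}$. This identifies $\alpha$, and (3) follows from $\mathbb E[\alpha w^\top\tilde z]>0$. ∎

For finite $\kappa$, inequality (3) implies
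$$\kappa\Pr(m_w<-\kappa)\le\Pr(-\kappa\le m_w<1).\tag{4}$$

Next, we identify the features that an equilibrium uses. Define its *effective budget* by $\bar\varepsilon=\mathbb E[\alpha\tau]/\mathbb E\alpha\le\varepsilon$. Call $z$ *symmetric unimodal* if every nonzero projection has a density that is symmetric about its mean and nonincreasing away from it. This covers all Gaussian vectors and all vectors with independent symmetric unimodal coordinates.

**Theorem 2 (Early stopping preserves half of the budget).** *Consider an early-stopped or frugal equilibrium.*

1. *The classifier $w$ is a positive multiple of the equilibrium classifier of $\mathsf G_\infty$ with budget $\bar\varepsilon$ and some positive regularization parameter.*
2. *For independent features, $w_i\ne0$ if and only if $|\mu_i|>\bar\varepsilon$.*
3. *For early stopping with finite $\kappa$, we have $\bar\varepsilon\ge\frac{\kappa}{1+\kappa}\varepsilon$. If $z$ is symmetric unimodal, then also $\bar\varepsilon>\varepsilon/2$.*
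4. *For independent Gaussian features, the infimum of $\bar\varepsilon/\varepsilon$ is $1/2$ for early stopping with $\kappa=0$, and is $0$ for the frugal attack.*

*Proof.* (1) Almost surely $\alpha=\mathbf 1\{w^\top z<T\}$, where $T=1+\varepsilon\|w\|_1$ for early stopping and $T=\max(1,\varepsilon\|w\|_1)$ for the frugal attack. Condition (1) reads
$$\lambda w=\mathbb E[\alpha(z-\bar\varepsilon s)].\tag{5}$$
Its inner product with $w$ shows that $\theta:=T-\bar\varepsilon\|w\|_1>0$. For $v=w/\theta$ we have $\alpha=\mathbf 1\{v^\top(z-\bar\varepsilon s)<1\}$. So (5) says that $v$ is a best response, with regularization $\lambda\theta$, to the full attack $z-\bar\varepsilon s$.

(2) If $w_i>0$, then $\alpha$ is nonincreasing in $z_i$. Conditioning on $y$ and the other features gives $\mathbb E[\alpha z_i]\le\mu_i\mathbb E\alpha$, so (5) yields $\mu_i>\bar\varepsilon$. The case $w_i<0$ is symmetric. If $w_i=0$, then $\mathbb E[\alpha z_i]=\mu_i\mathbb E\alpha$, and (5) yields $\mu_i=\bar\varepsilon s_i$.

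(3) We have $\tau=\varepsilon$ on $\{m_w\ge-\kappa\}$, so the first bound follows from (4). For the second, let $f$ be the density of
$$X=(w^\top z+\kappa)/\|w\|_1-\varepsilon/2 .$$
Let $\psi$ clip its argument to $[-\varepsilon/2,\varepsilon/2]$, and put $\chi(a)=a-\psi(a)$. Then, for some $a_0>\varepsilon/2$,
$$\tau=\varepsilon/2+\psi(X),\qquad w^\top\tilde z+\kappa=\|w\|_1\chi(X),\qquad\alpha=\mathbf 1\{X<a_0\}.$$
For $a>0$, set $k(a)=f(a)\mathbf 1\{a<a_0\}-f(-a)$. By (1), $\int_0^\infty\chi k=\mathbb E[\alpha\chi(X)]>0$. The center of $f$ must then be positive, since otherwise $k\le0$. Hence $k\ge0$ below $a_0$ and $k\le0$ above it.

The ratio $\chi/\psi$ is nondecreasing on $(0,\infty)$, and its value $\beta$ at $a_0$ is positive. Thus $(\beta\psi-\chi)k\ge0$, and
$$\beta\,\mathbb E[\alpha(\tau-\varepsilon/2)]=\beta\int_0^\infty\psi k\ge\int_0^\infty\chi k>0 .$$

(4) Let $z\sim\mathcal N((2\varepsilon,\theta\varepsilon),I_2)$ for any $\theta\in(0,1)$. Fix $\lambda$ and let $\varepsilon\to0$. The defender's cost is at most $1$ and at least $1-w^\top\mathbb E\tilde z+\frac\lambda2\|w\|_2^2$. Hence $w\to0$ and $\mathbb E\alpha\to1$. For early stopping with $\kappa=0$, we have $\mathbb E\tau/\varepsilon\le\Pr(w^\top z>0)\to1/2$. For the frugal attack, $\mathbb E\tau/\varepsilon\le\Pr(0<w^\top z\le\varepsilon\|w\|_1)\to0$. ∎

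## 5 NON-ROBUSTNESS OF STOPPING EARLY

In this section, we fix a *base distribution* that satisfies Assumption 1 and has an everywhere positive density. We measure the effect of adding one non-robust feature to it.

**Lemma 2.** *For the base distribution, $H$ has a unique minimizer $u^\circ\ne0$. The margin $M=m_{u^\circ}$ satisfies $\mathbb E[M\mid M<1]=0$ and $\Pr(M<1)=V$.*

*Proof.* By positivity of the density, homogeneity and compactness, there is $c_0>0$ with
$$H(u)\ge\mathbb E(-m_u)_+\ge c_0\|u\|_2.\tag{6}$$
So a minimizer exists, and it is nonzero because $V<1$. If $u$ and $u'$ are minimizers, then $1-m_u$ and $1-m_{u'}$ almost surely have the same sign, since otherwise the midpoint is strictly better. The half-spaces $\{m_u<1\}$ and $\{m_{u'}<1\}$ therefore coincide. This forces $u'=\theta u$ with $\theta>0$, and then $\theta=1$.

Differentiating $H(\theta u^\circ)$ at $\theta=1$ gives $\mathbb E[M\mathbf 1\{M<1\}]=0$, which implies both identities. ∎

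For $0\le\kappa<\infty$, define
$$F(b)=\mathbb E\big(b-\kappa(1-b)-M\big)_+-bV,\qquad0\le b\le1,$$
and let $b_\kappa$ be its smallest zero. The function $F$ is strictly convex, with $F(0)>0$, $F(1)=0$ and $F'(1)=\kappa V$. Thus $b_0=1$. For $\kappa>0$, the zeros of $F$ are exactly $b_\kappa\in(0,1)$ and $1$.

**Definition 2 (Adding a non-robust feature).** Append the feature $y\zeta$, where $\zeta=\varepsilon-\Delta+\sigma g$, $0<\Delta<\varepsilon$, $\sigma>0$, and $g\sim\mathcal N(0,1)$ is independent of $(x,y)$. Write $w=(u,\nu)$, where $\nu$ is the weight of the new feature. We take limits along any sequence of parameters with
$$\Delta\to0,\qquad\sigma/\Delta\to0,\qquad\lambda/\Delta^2\to0.\tag{7}$$

**Theorem 3 (A non-robust feature takes over the equilibrium).** *The following hold along (7), for any choice of equilibria.*

1. *In $\mathsf G_\infty$, we have $\nu=0$ and $R(w)\to\Pr(M\le0)$.*
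2. *For early-stopped equilibria with $\kappa<\infty$, we have $\nu/\|w\|_1\to1$ and $R(w)\to\Pr(M\le b_\kappa)$. For $\kappa=0$ this limit is $V$.*
3. *For frugal equilibria and any admissible loss, we have $\nu/\|w\|_1\to1$ and $R(w)\to V$.*

The proof is in Appendix A. Intuitively, the new feature slightly hurts the defender on fully attacked points. On points where the adversary stops early, it still looks predictive. The defender increases its weight until these effects balance, and by then every normalized worst-case margin has dropped by $b_\kappa$. In part 3 the hinge value appears even if the defender uses another loss.

**Examples.** For one Gaussian base feature with robust error $10\%$, Lemma 2 gives $V\approx24.6\%$. For a skewed feature, take $z=\varepsilon+a+Z$, where $a>0$ and $Z$ has mean zero, a positive density and $\Pr(Z\le0)<0.01$. Then $u^\circ>0$ and $\Pr(M\le0)<0.01$. On the other hand, $V=\Pr(Z<r)$ where $\mathbb E[Z\mid Z<r]=-a$, so $V>0.99$ for small $a$.

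These losses are not forced by a trade-off with accuracy. The classifier $(u^\circ,\Delta^{-1/2})$ has standard error tending to $0$ and robust error tending to $\Pr(M\le0)$.

Training need not converge to an equilibrium, so we also analyze it directly. Consider gradient training with step size $\eta$,
$$w^{(n+1)}=w^{(n)}+\eta\big(\mathbb E[\alpha\tilde z]-\lambda w^{(n)}\big).$$
Here $\tilde z$ is the early-stopped attack on $w^{(n)}$ with $s=\operatorname{sign}(w^{(n)})$, and $\alpha$ indicates that the attacked margin is below $1$. At $w^{(n)}=0$ we take $\tau=0$.

**Theorem 4 (Gradient training relies on the non-robust feature).** *Fix $\kappa<\infty$ and $\gamma>0$. Along (7) with $\eta\to0$, and for arbitrary initial points, the lower asymptotic frequency of iterates satisfying*
$$R(w)\ge\Pr(M\le b_\kappa)-\gamma\quad\text{and}\quad\nu\ge(1-\gamma)\|w\|_1\tag{8}$$
*tends to $1$.*

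The proof is in Appendix B.

## 6 THE PRICE OF ANARCHY

**Definition 3.** The *price of anarchy* of a game on a class of distributions is
$$\sup\ \limsup_{\lambda\to0}\ \sup_{\text{equilibria}}\ \frac{R(w)}{R^*}.$$
The outer supremum is over all dimensions, budgets and laws of $z$ in the class that satisfy Assumption 1 and have $R^*>0$. The inner supremum includes all equilibria, however the adversary breaks ties.

Let $q_\kappa$ be the smallest root in $[0,1]$ of $q=e^{-(1+\kappa)(1-q)}$, and put $q_\infty=0$.

**Theorem 5 (Exact price of anarchy).**

1. *The price of $\mathsf G_{\rm err}$ and of $\mathsf G_0$ is $e$, both for log-concave and for Gaussian data. No admissible loss gives $\mathsf G_{\rm err}$ a smaller price.*
2. *For Gaussian data, the price of $\mathsf G_\kappa$ is $e^{q_\kappa}$ for every $\kappa\in[0,\infty]$.*
3. *For log-concave data, the price of $\mathsf G_\infty$ is $e-1$.*

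*All lower bounds hold with at most two independent features.*

| $\kappa$ | 0 | 0.5 | 1 | 2 | 4 | $\infty$ |
|---|---|---|---|---|---|---|
| Gaussian price $e^{q_\kappa}$ | 2.718 | 1.518 | 1.225 | 1.061 | 1.007 | 1 |

We use Grünbaum's inequality: a real random variable with a log-concave density has probability at least $1/e$ on each side of its mean (Lovász and Vempala, 2007, Lemma 5.4). Part 2 needs the following refinement.

**Lemma 3.** *Let $Y$ have a continuous positive density $f$ on $[0,\infty)$, survival function $S$, and nondecreasing hazard rate $f/S$. If $\mathbb E\min(Y,1+\kappa)\le1$, then $S(1)\le e^{q_\kappa}S(\mathbb EY)$.*

*Proof.* The case $\kappa=\infty$ is immediate. Otherwise, let $K=1+\kappa$ and $\phi(a)=\mathbb E\min(Y,a)$. Then $\phi'=S$ and $\phi(a)\le a$, so
$$-\frac{d}{da}\log S(\phi(a))=\frac{f(\phi(a))}{S(\phi(a))}\,S(a)\le f(a).$$
Integrating over $[K,\infty)$ and using $\phi(K)\le1$ gives
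$$S(1)\le S(\phi(K))\le e^{S(K)}S(\mathbb EY).$$
It remains to bound $p=S(K)\in(0,1)$. Since $\log S$ is concave, $S(a)\ge p^{a/K}$ on $[0,K]$. Hence $1\ge\phi(K)\ge K(1-p)/\log(1/p)$, that is, $p\le e^{-K(1-p)}$. The strictly convex function $e^{-K(1-p)}-p$ is negative on $(q_\kappa,1)$, so $p\le q_\kappa$. ∎

*Proof of Theorem 5.* We begin with an observation. If $\mathbb Em_u>0$, then $R(u)>0$ and continuity give $a_u>0$ such that
$$\mathbb E[m_u\mid m_u<a_u]=0,\qquad\text{and hence}\qquad\Pr(m_u<a_u)=H(u/a_u)\ge V.\tag{9}$$

**Upper bounds for log-concave data.** Projections and restrictions to half-lines preserve log-concavity. If $\mathbb Em_u>0$, then (9) and Grünbaum's inequality give $R(u)\ge V/e$. If $\mathbb Em_u\le0$, then $R(u)\ge1/e$. Thus $V\le eR^*$, and (2) proves the upper bound in part 1.

In $\mathsf G_\infty$, inequality (3) and Grünbaum's inequality give $R(w)\le(1-1/e)\mathbb E\alpha$. This proves the upper bound in part 3.

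**Upper bound for Gaussian data.** Let $\Phi$ be the distribution function of $g\sim\mathcal N(0,1)$, and put
$$Q(P)=\Phi\big(\mathbb E[g\mid g<\Phi^{-1}(P)]\big),\qquad0<P<1 .$$
The function $Q$ is continuous, increasing and less than $1/2$. Every nondegenerate Gaussian variable $m$ satisfies
$$\Pr\big(m\le\mathbb E[m\mid m<a]\big)=Q(\Pr(m<a)).$$
By (9), $R(u)\ge Q(V)$ when $\mathbb Em_u>0$. Otherwise $R(u)\ge1/2$. Thus $Q(V)\le R^*$.

At an equilibrium of $\mathsf G_\kappa$, let $Y$ have the law of $1-m_w$ given $m_w<1$. This truncated Gaussian has an increasing hazard rate, and (3) says that $\mathbb E\min(Y,1+\kappa)<1$. By Lemma 3,
$$R(w)=S(1)\,\mathbb E\alpha\le e^{q_\kappa}S(\mathbb EY)\,\mathbb E\alpha=e^{q_\kappa}Q(\mathbb E\alpha).$$
Now apply (2) and let $\lambda\to0$.

**Lower bounds in parts 1 and 2.** Take the base feature $z=\varepsilon+a-g_0$, where $a>0$ and $g_0\sim\mathcal N(0,1)$. Add the feature of Definition 2. The resulting distribution is Gaussian, and $R^*\le R(u^\circ,0)=\Pr(M\le0)$.

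Theorem 3 holds along every sequence satisfying (7). We may therefore fix $\Delta$ and $\sigma/\Delta$ small and then let $\lambda\to0$. Together with Theorem 1, this shows that the price of $\mathsf G_\kappa$ is at least $\Pr(M\le b_\kappa)/\Pr(M\le0)$. The same bound with $b_0=1$ holds in $\mathsf G_{\rm err}$ for every admissible loss.

Here $u^\circ>0$, and $\{M<1\}=\{g_0>r\}$ with $\mathbb E[g_0\mid g_0>r]=a$. Let $a\to\infty$, so that $r\to\infty$. Given $g_0>r$, the probability that $r(g_0-r)>v$ is at most $e^{-v}$ and tends to $e^{-v}$, for each $v\ge0$.

Let $Y$ have the law of $1-M$ given $M<1$. This is the same overshoot rescaled to mean one, so $Y$ converges in law to a standard exponential variable. Consequently,
$$\frac{F(b)}V=1-\mathbb E\min\{Y,(1+\kappa)(1-b)\}-b\ \longrightarrow\ e^{-(1+\kappa)(1-b)}-b .$$
For $\kappa>0$, comparing signs gives $b_\kappa\to q_\kappa$. For $\kappa=0$, both equal $1$. Therefore
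$$\frac{\Pr(M\le b_\kappa)}{\Pr(M\le0)}=\frac{\Pr(Y\ge1-b_\kappa)}{\Pr(Y\ge1)}\longrightarrow e^{q_\kappa}.$$

**Lower bound in part 3.** Let $z=E-1+2\varepsilon$, with $E$ standard exponential and $\varepsilon<1/3$. The equilibrium has $w>0$, because $H\ge1$ on $(-\infty,0]$. Thus $R(w)=1-e^{-(1-\varepsilon)}$, whereas $R^*\le R(-1)=e^{-(1-3\varepsilon)}$. The ratio $R(w)/R(-1)$ tends to $e-1$ as $\varepsilon\to0$. ∎

## 7 DISCUSSION

Two adversaries that cause identical errors on every classifier can lead to very different equilibria. The SLAR adversary removes non-robust features because it also erases them on points that it has already won. For Gaussian data a modest overshoot recovers most of this benefit, since $e^{q_\kappa}-1\sim e^{-(1+\kappa)}$ as $\kappa\to\infty$. This agrees qualitatively with Zhang et al. (2020), who found that robust accuracy rises over the first few steps past the boundary and then levels off.

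Our results concern linear models and population losses, and we report no experiments. The extremal examples use a feature whose mean approaches $\varepsilon$, and the exact price for a fixed ratio of mean to budget remains open. For log-concave data and $0<\kappa<\infty$, our arguments place the price between $e^{q_\kappa}$ and $e$ without determining it.

## A A NON-ROBUST FEATURE TAKES OVER THE EQUILIBRIUM

In both appendices, $z$, $m_u$ and $H$ refer to the base distribution. Implicit constants depend only on that distribution, $\varepsilon$, $\kappa$ and the loss.

Consider any $w=(u,\nu)$, not necessarily an equilibrium. Let it be attacked in the direction $(s,s')\in\partial\|w\|_1$, and let $\alpha\in-\partial\ell(w^\top\tilde z)$. Put $t=1$ for early stopping with the hinge loss. Put $t=\kappa=0$ for the frugal attack with an admissible loss. Define
$$h=\varepsilon|\nu|-(\varepsilon-\Delta)\nu\ge\Delta|\nu|,\qquad\text{so that}\qquad m_w=m_u-h+\sigma\nu g .$$
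We also define
$$N=t+h,\qquad A=\{m_w\le t\},\qquad G=\mathbb E[(z-\varepsilon s)\mathbf 1_A],\qquad J=\mathbb E[\alpha(\varepsilon-\tau s')].$$
When $N>0$, let $p=u/N-u^\circ$ and $b=h/N$. The quantity $J\ge\mathbb E[\alpha(\varepsilon-\tau)]\ge0$ measures the unused budget.

For early stopping, $\alpha=\mathbf 1_A$ almost surely. For the frugal attack, $\alpha=\mathbf 1_A=1$ on moved points. On all other points $\tau=0$ and $|\alpha-\mathbf 1_A|\le\alpha$, because $\alpha\ge1$ at nonpositive margins. In both cases,
$$\mathbb E|\alpha-\mathbf 1_A|\le J/\varepsilon.\tag{10}$$
The two blocks of $\mathbb E[\alpha\tilde z]$ are
$$\mathbb E[\alpha(z-\tau s)]=G+\mathbb E[(\alpha-\mathbf 1_A)(z-\varepsilon s)]+O(J),\tag{11}$$
$$\mathbb E[\alpha(\zeta-\tau s')]=J-\Delta\,\mathbb E\alpha+O(\sigma).\tag{12}$$
Finally, let $\Gamma(p)=(H(u^\circ+p)-V)/\sqrt{1+\|p\|_2^2}$. By convexity and Lemma 2, $\Gamma$ is nonnegative and bounded away from zero outside every neighborhood of $0$.

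**Lemma 4.** *If $N>0$, then*
$$\frac{G^\top p}{\sqrt{1+\|p\|_2^2}}\le-\Gamma(p)+\frac\sigma\Delta .$$
*If $N=0$ and $w\ne0$, then $\|G\|_2\ge c_0$.*

*Proof.* Let $N>0$ and $X=1-m_u/N$. Since $s^\top u=\|u\|_1$ and $s^\top u^\circ\le\|u^\circ\|_1$,
$$G^\top p\le\mathbb E[(1-M)\mathbf 1_A]-\mathbb E[X\mathbf 1_A]\le V-\mathbb E[X\mathbf 1_A].$$
We have $A=\{X\ge\sigma\nu g/N\}$ and $|\nu|/N\le1/\Delta$. Hence $X\mathbf 1_A\ge X_+-(\sigma/\Delta)|g|$. The first claim follows from $\mathbb EX_+=H(u^\circ+p)$.

If $N=0$, then $t=\nu=0$, and $G^\top u=-\mathbb E(-m_u)_+\le-c_0\|u\|_2$ by (6). ∎

**Lemma 5.** *Along (7), suppose that $N>0$, $p\to0$, $J\to0$ and $b\to\bar b$. Then:*

1. *$m_w/N\to M-\bar b$ in $L^1$, $R(w)\to\Pr(M\le\bar b)$, and $\mathbb E\alpha\to V$.*
2. *$\nu/\|w\|_1\to1$, and $L:=\|w\|_1/N$ satisfies $L\to\infty$ and $L\Delta\to\bar b$.*
3. *For early stopping, $L(J-\Delta\,\mathbb E\alpha)\to F(\bar b)$.*

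*Proof.* (1) We have $m_w/N=m_{u^\circ+p}-b+\sigma\nu g/N$, which gives the first limit. The other two follow from $t/N=1-b$, inequality (10), and the fact that $M$ has a density.

(2) On the event $\{m_w/N\le-\varepsilon L-\kappa/N\}$, the unperturbed margin is at most $-\kappa$. There $\tau=0$ and $\alpha\ge1$, so the event has probability at most $J/\varepsilon\to0$. Since $M$ is unbounded below and $\kappa/N\le\kappa$, this forces $L\to\infty$.

As $\|u\|_1/N$ is bounded, we get $|\nu|/N\to\infty$ and $|\nu|/\|w\|_1\to1$. A negative $\nu$ would give $N\ge h\ge\varepsilon|\nu|$, so eventually $\nu>0$. Then $h=\Delta\nu$, and $L\Delta=\Delta\|u\|_1/N+b\to\bar b$.

(3) Now $s'=1$. Also,
$$\|w\|_1(\varepsilon-\tau)=\min\{\varepsilon\|w\|_1,\ (-\kappa-m_w)_+\},$$
which vanishes outside $A$. Using $1/N=1-b$, we obtain
$$LJ=\mathbb E\min\{\varepsilon L,\ (-\kappa/N-m_w/N)_+\}\longrightarrow\mathbb E\big(\bar b-\kappa(1-\bar b)-M\big)_+ .$$
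Subtracting $L\Delta\,\mathbb E\alpha\to\bar bV$ proves the claim. ∎

*Proof of Theorem 3.* In $\mathsf G_\infty$, Jensen's inequality in $g$ gives $\mathbb E(1-m_w)_+\ge\mathbb E(1-m_u+h)_+\ge H(u)$. The regularized minimizer therefore has $\nu=0$. It also has $H(u)\to V$, so $u\to u^\circ$. This proves part 1.

For the other parts, an equilibrium satisfies $\lambda\|w\|_2\le\sqrt{2\ell(0)\lambda}=o(\Delta)$. By (1) and (12),
$$J=\Delta\,\mathbb E\alpha+o(\Delta)\to0.\tag{13}$$
Since $\alpha$ is bounded and $z$ is integrable, (1), (10) and (11) give $G\to0$. By Lemma 4, eventually $N>0$, and $\Gamma(p)\to0$. Thus $p\to0$.

For frugal equilibria $b=1$, so Lemma 5 proves part 3.

For early stopping, take any subsequence with $b\to\bar b$. Lemma 5 and (13) give $F(\bar b)=0$. Suppose that $\kappa>0$ and $\bar b=1$. Then $N\to\infty$, so the left side of (4) tends to $\kappa V>0$ while the right side tends to $0$, a contradiction. Hence $\bar b=b_\kappa$ in all cases, and Lemma 5 proves part 2. ∎

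## B GRADIENT TRAINING RELIES ON THE NON-ROBUST FEATURE

*Proof of Theorem 4.* We use the notation of Appendix A with $t=1$. A superscript $+$ denotes the next iterate, and $\langle\cdot\rangle$ denotes the limit superior of time averages along one run. All statements are made sufficiently far along the sequence of parameters.

**Step 1: Little budget is unused on average.** We have $\|\mathbb E[\alpha\tilde z]\|_2=O(1)$ and $w^\top\mathbb E[\alpha\tilde z]\le1$. Therefore
$$\|w^+\|_2^2\le(1-\eta\lambda)\|w\|_2^2+2\eta+O(\eta^2).$$
Each run is thus bounded. After discarding finitely many iterates, $\lambda\|w\|_2^2\le3$, so $\lambda\|w\|_2=o(\Delta)$ uniformly. By (12),
$$D:=(\nu^+-\nu)/\eta=J-\Delta\,\mathbb E\alpha+o(\Delta),\qquad J-2\Delta\le D\le J+\Delta .$$
The time averages of $D$ tend to zero because $\nu$ is bounded. Hence $\langle J\rangle\le2\Delta$.

**Step 2: The base weights follow $u^\circ$.** Let $v=(u-Nu^\circ,N)$, so that $\|v\|_2=N\sqrt{1+\|p\|_2^2}\ge1$. Since $h$ is $2\varepsilon$-Lipschitz in $\nu$, Step 1 and (11) give
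$$v^+-v=\eta\big((G,0)+O(J+\Delta)\big).$$
Both $G$ and $J$ are $O(1)$. We combine Lemma 4 with the inequality
$$\|v+a\|_2\le\|v\|_2+\frac{v^\top a}{\|v\|_2}+\frac{\|a\|_2^2}{2\|v\|_2}$$
to obtain
$$\frac{\|v^+\|_2-\|v\|_2}{\eta}\le-\Gamma(p)+\frac\sigma\Delta+O(J+\Delta+\eta).$$
Averaging over time shows that $\langle\Gamma(p)\rangle\to0$.

Call an iterate *$\rho$-good* if $\|p\|_2\le\rho$ and $J\le\rho$. For every fixed $\rho>0$, Markov's inequality shows that the upper frequency $\pi_\rho$ of the remaining iterates tends to $0$.

**Step 3: The non-robust weight grows.** Choose $0<\beta_1<\beta_2<\beta_3<b_\kappa$ with $\Pr(M\le\beta_1)>\Pr(M\le b_\kappa)-\gamma$. We claim that there is a fixed $\rho>0$ such that, far enough along the parameter sequence, every $\rho$-good iterate has the following properties:

- $\nu>0$;
- if $b\ge\beta_1$, then (8) holds;
- if $b\le\beta_3$, then $D\ge\rho\Delta$.

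Otherwise there would be a sequence of counterexamples along (7) with $\rho\to0$ and $b\to\bar b$. Parts 1 and 2 of Lemma 5 rule out failures of the first two properties. For the third, the lemma gives $LD\to F(\bar b)>0$ while $L\rho\Delta\to0$. This proves the claim.

For $\nu>0$ we have $b=\Delta\nu/(1+\Delta\nu)$. Let $\nu_j>0$ be the value at which $b=\beta_j$. The gaps between the $\nu_j$ tend to infinity, whereas one step changes $\nu$ by $O(\eta)$.

Now consider the bounded sequence $\min(\nu,\nu_2)$. Any step decreases it by at most $2\eta\Delta$. A step from a good iterate does not decrease it. A step from a good iterate with $b<\beta_1$ increases it by at least $\eta\rho\Delta$. Such iterates therefore have upper frequency at most $2\pi_\rho/\rho$.

Thus (8) fails with upper frequency at most $(1+2/\rho)\pi_\rho$, which tends to $0$. ∎
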